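\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calR}{{\mathcal R}}
\newcommand{\TM}{{\mathsf M}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{$G$-games with discounting or a finite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a repeated $G$-game, coalitions move between adjacent strategies of a connected graph. The Folk Theorem of Cerqueti and De Santis sustains every mixed equilibrium payoff of the one-shot game under minimal information and long-run average payoffs, even when a referee assigns the initial strategies. We keep minimal information and assigned initial strategies, and we introduce a discount factor $\delta$ or a finite horizon $T$. On a graph of diameter $D$ the theorem survives for $\varepsilon$-equilibria with $\varepsilon$ of order $(D-1)(1-\delta)$ or $(D-1)/T$. This order is optimal in the worst case over payoffs and initial strategies, provided that two coalitions have more than one strategy. For exact equilibria the failure is much stronger. For either criterion and any Turing machine, we construct a game with two coalitions in which every equilibrium, from every initial profile, simulates the machine. Consequently, equilibrium payoffs can stay far from all one-shot equilibrium payoffs, they may admit no convergent selection, and it is undecidable whether the Folk Theorem holds in the limit for a given game.

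\medskip\noindent
\emph{Keywords:} Repeated games; Graphs; Folk Theorem; Discounting; Undecidability.

\noindent
\emph{AMS MSC 2020:} 91A20, 91A43, 91A68, 03D35.
\end{abstract}

\maketitle

\section{Introduction}

We study how far the Folk Theorem for $G$-games extends beyond long-run average payoffs. In these games, introduced by Cerqueti and De Santis \cite{CD}, each coalition occupies a node of a connected graph of strategies and crosses at most one edge per stage. Under \emph{minimal information} it knows the time and its own past, and it observes nothing else. Corollary~1 of \cite{CD} turns every mixed equilibrium of the one-shot game into an equilibrium of the infinitely repeated game with the same payoff, wherever a referee places the coalitions at time zero. The Markov chains behind that result are studied further in \cite{CD2}.

The long-run average ignores the stages spent travelling to the equilibrium. With a discount factor $\delta$ or a horizon $T$, each such stage has weight at most $w_0=1-\delta$ or $w_0=1/T$. The journey is short and every move can be undone, so one might expect the Folk Theorem to reappear as $w_0\to0$. We show that it does for approximate equilibria, with an error whose order we determine. For exact equilibria, the payoffs of the repeated game need bear no relation to the one-shot equilibrium payoffs. All our theorems concern minimal information and a deterministic initial profile assigned by the referee.

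Frictions in changing actions are known to affect Folk Theorems. Examples are asynchronous moves \cite{LM} and switching costs \cite{LW,TVZ}. In those models the players observe and react to each other, which is impossible here.

The closest earlier results concern stochastic games. Sorin \cite{Sorin} gave an absorbing game whose discounted equilibrium payoffs stay away from the undiscounted ones. Ziliotto \cite{Zil} gave a zero-sum game, with hidden and absorbing states, whose discounted value does not converge. Renault and Ziliotto \cite{RZ} showed that a convergent selection of equilibrium payoffs, which exists when states and actions are observed, can be lost when the state is hidden. Their example has no uniform equilibrium payoff. We obtain both separation and divergence in a model with no chance moves and no irreversible moves, in which uniform equilibrium payoffs exist and zero-sum values converge.

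As for undecidability, it is known for the blind control of random transitions \cite{MHC}, and for the existence of Nash equilibria in multi-player limit-average games with observed actions \cite{UW}. In our model the problem of a single controller is trivial, equilibria always exist, and deviations cannot be punished. A different mechanism is therefore needed.

We borrow two tools. Arithmetic by pairs of players comes from the work on the complexity of Nash equilibria \cite{DGP,CDT}, and the piecewise affine encoding of Turing machines comes from \cite{KCG,SS}. The new ingredient is a use of the adjacency constraint as a memory. One missing edge carries a real number from a stage to the next, and three missing edges form a clock that no equilibrium can stop.

The paper is organized as follows. Section~\ref{sec:def} contains the definitions.

Section~\ref{sec:approx} deals with approximate equilibria. Theorem~\ref{th:approx} shows that an error of order $(D-1)w_0$ suffices on a graph of diameter $D$. It also shows that, on every such graph where two coalitions have a choice, some payoffs and some initial profile make this error necessary.

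Section~\ref{sec:exact} has two subsections. The first develops the components of the construction. The second proves the main result, Theorem~\ref{th:main}. Fix one of the two criteria, a Turing machine whose state at time $t$ is $q(t)$, and arbitrary vectors $v$ and $g(q)$ in $\R^2$. Then there is a game with two coalitions in which all one-shot equilibria pay $v$, while all equilibria of the repeated game pay the weighted average of $g(q(t))$ up to $O(w_0)$. The same game serves for all initial profiles and for all $\delta$, or all $T$. Corollaries~\ref{cor:examples} and~\ref{cor:undec} deduce separation, divergence and undecidability.

The last section discusses the limits of these results.

\section{Definition of a weighted repeated $G$-game}\label{sec:def}

Let $\calC=\{C_1,\dots,C_r\}$ be a partition of a finite set of players. Coalition $C_h$ has a finite set of strategies $\calS_h$, which are the nodes of a connected undirected graph $G_h$, and a payoff $\Pi_h:\calS\to\R$, where $\calS=\prod_h\calS_h$. Two nodes are \emph{adjacent} if they are equal or joined by an edge. As in \cite{CD}, $G=G_1\otimes\dots\otimes G_r$ is the strong product: two profiles are adjacent when all their components are. Its diameter $D$ is the largest diameter of the $G_h$, and we assume $D\ge1$. These data form a \emph{$G$-game}. A \emph{mixed $\calC$-equilibrium} is a mixed Nash equilibrium $\Lambda=\prod_h\Lambda_h$ of the one-shot game between the coalitions.

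An \emph{evaluation} is a sequence of weights $w=(w_t:t\ge0)$ given by one of two criteria.
\begin{itemize}
\item[$(W_\delta)$] $w_t=(1-\delta)\delta^t$, with $\delta\in(0,1)$. In this case we set $T=\infty$.
\item[$(W_T)$] $w_t=1/T$ for $t<T$ and $w_t=0$ for $t\ge T$, with $T$ a positive integer.
\end{itemize}

The referee assigns an initial profile $s^0\in\calS$. A \emph{path} of $C_h$ is a sequence $(x(t):t\ge0)$ in $\calS_h$ that starts at $s_h^0$ and has adjacent consecutive terms. Under minimal information a coalition observes neither the moves of the others nor its payoffs. Its behaviour is therefore a random path $X_h$, which we call a \emph{plan}, and the plans of different coalitions are independent. The payoff of $X=(X_1,\dots,X_r)$ is
$$
\gamma_h(X)=\sum_{t\ge0}w_t\,\E\,\Pi_h(X(t)),\qquad h=1,\dots,r.
$$

\begin{definition}
The profile $X$ is an \emph{$\varepsilon$-equilibrium} if no coalition can gain more than $\varepsilon$ by changing its plan. It is an \emph{equilibrium} if this holds with $\varepsilon=0$.

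For a given $G$-game and criterion, \emph{the Folk Theorem holds in the limit} if, for every mixed $\calC$-equilibrium $\Lambda$ and every $s^0$, one can choose an equilibrium for each evaluation so that the payoffs tend to $\E_\Lambda(\Pi)$ as $w_0\to0$.
\end{definition}

A game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium \cite{Gli}. Applied to the spaces of paths, this shows that equilibria exist for every $w$ and $s^0$. In an equilibrium, almost every path of a coalition is a best reply to the plans of the others.

\begin{rem}
Payoffs and incentives depend only on the laws of the variables $X_h(t)$. These laws do not change if $X_h$ is replaced by the nonhomogeneous Markov chain with the same laws of consecutive pairs. Hence our results are the same for general plans and for Markov chains.

We allow a plan to be chosen with knowledge of the whole profile $s^0$. The negative results therefore also cover rules that use only the coalition's own initial strategy and must form an equilibrium for every assignment. If instead the coalitions choose their own initial strategies, the question is trivial: drawing once from $\Lambda$ and never moving is an equilibrium for every $w$.
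\end{rem}

\section{Approximate equilibria}\label{sec:approx}

The first part of the next theorem is elementary. It uses the known fact that a nonhomogeneous chain can reach any distribution in a time of the order of the diameter (see e.g.\ \cite[Theorem 5.1]{OZ}). The second part is a matching lower bound on each graph.

\begin{theorem}\label{th:approx}
Let $G=G_1\otimes\dots\otimes G_r$ have diameter $D$.
\begin{itemize}
\item[a.] Suppose that $\max\Pi_h-\min\Pi_h\le R$ for each $h$, and let $\Lambda$ be a mixed $\calC$-equilibrium. For every $s^0$ there is a profile $X$ which, for every evaluation $w$, is an $R(D-1)w_0$-equilibrium with $|\gamma_h(X)-\E_\Lambda(\Pi_h)|\le RDw_0$ for each $h$.
\item[b.] Suppose that $D\ge2$ and that at least two coalitions have more than one strategy. After relabelling the coalitions, there are payoffs with values in $[-1,3/2]$ and profiles $s^*,s^0$ with the following properties. The profile $s^*$ is a strict Nash equilibrium of the one-shot game, it maximizes every $\Pi_h$, and $\Pi_2(s^*)=1$. For every evaluation $w$, every $\varepsilon$-equilibrium $X$ starting at $s^0$ satisfies
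\begin{equation}\label{eq:lower}
\gamma_2(X)\le\frac{16\,\varepsilon}{(D-1)\,w_0}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For part a., let each coalition draw a node from $\Lambda_h$, walk to it along a shortest path, and stay there. Then $X(t)$ has law $\Lambda$ for $t\ge D$, which gives the estimate on the payoffs. A deviation gains nothing at $t=0$ or at $t\ge D$, and it gains at most $Rw_0$ at each of the other $D-1$ stages.

For part b., label the coalitions so that $G_1$ has nodes $a_1,b_1$ at distance $D$ and $G_2$ has an edge $\{a_2,b_2\}$. For $h\ge3$ fix any node $a_h=b_h$ and put $\Pi_h(s)=\ind{s_h=b_h}$. Let
\begin{align*}
\Pi_1(s)&=\ind{s_1\ne a_1}\big(2\cdot\ind{s_2=b_2}-1\big)+\tfrac12\ind{s_1=b_1},\\
\Pi_2(s)&=\ind{s_2=b_2}\big(2\cdot\ind{s_1=b_1}-1\big).
\end{align*}
Take $s^0=(a_1,\dots,a_r)$ and $s^*=(b_1,\dots,b_r)$. The claims about $s^*$ are immediate.

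Let $X$ be an $\varepsilon$-equilibrium, and put $\alpha_t=\Prob(X_1(t)=b_1)$ and $\beta_t=\Prob(X_2(t)=b_2)$. Then $\gamma_2=\sum_tw_t\beta_t(2\alpha_t-1)$, and we may assume $\gamma_2>0$. So there is a first stage $\tau$ with $\alpha_\tau>1/4$, and $D\le\tau<T$. Under both criteria,
\begin{equation}\label{eq:tail}
\gamma_2\le\sum_{t\ge\tau}w_t\le w_\tau/w_0 .
\end{equation}

Put $Y=\sum_{t<\tau}w_t\beta_t$. Coalition $C_2$ can play $b_2$ when $t\ge\tau$ and $X_2(t)=b_2$, and $a_2$ otherwise. This gains $\sum_{t<\tau}w_t\beta_t(1-2\alpha_t)\ge Y/2$. Hence $Y\le2\varepsilon$.

At stage $t$, coalition $C_1$ expects $0$ at $a_1$, $2\beta_t-\frac12$ at $b_1$, and $2\beta_t-1$ elsewhere. Consider a path $x$ with $x(\tau)=b_1$. Before $\tau$ it spends at least $D-1$ stages outside $\{a_1,b_1\}$. Its weighted payoff before $\tau$ is thus at most $2Y-(D-1)w_\tau$.

We compare $x$ with a path $x'$ that leaves later. Let $\sigma$ be the first time in $[\tau,\tau+D-1]$ with $x(\sigma)=a_1$, and let $\sigma=\tau+D-1$ if there is none. Set $x'(t)=a_1$ for $t<\tau$ and $x'(t)=x(t)$ for $t\ge\sigma$. If $x(\sigma)=a_1$, let $x'$ spend $[\tau,\sigma)$ at a neighbour of $a_1$ other than $a_1$. Otherwise let it follow a shortest path from $a_1$ to $x(\sigma)$ and wait there, which is possible because $\sigma-(\tau-1)=D$.

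Both paths avoid $a_1$ during $[\tau,\sigma)$, so $x'$ loses at most $(D-1)w_\tau/2$ on this interval. In total, $x'$ improves on $x$ by at least $(D-1)w_\tau/2-2Y$. Coalition $C_1$ can make this replacement on an event of probability $\alpha_\tau>1/4$. Therefore
$$
\tfrac12(D-1)w_\tau\le 4\varepsilon+2Y\le8\varepsilon,
$$
and \eqref{eq:tail} gives \eqref{eq:lower}.
\end{proof}

In the game of part b., giving $C_2$ even half of $\Pi_2(s^*)$ requires $\varepsilon\ge(D-1)w_0/32$. Taking $D=1$ in part a.\ and $\varepsilon=0$ in part b., we obtain the following.

\begin{corollary}
Suppose that at least two coalitions have more than one strategy. Under either criterion, the Folk Theorem holds in the limit for all payoffs on $G$ if and only if $G$ is complete.
\end{corollary}

The example above loses one equilibrium from one initial profile. In the next section all the one-shot equilibria are lost, from all initial profiles.

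\section{Programs on graphs and exact equilibria}\label{sec:exact}

From now on $r=2$ and the criterion is fixed. We set $\kappa=1$ under $(W_\delta)$ and $\kappa=2$ under $(W_T)$, so that
\begin{equation}\label{eq:kappa}
\kappa w_t>w_{t+1}\qquad\text{for all }t<T.
\end{equation}
We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

\subsection{Programs on graphs}

A \emph{formula} is an expression built from real variables and constants by sums, multiplication by constants, and positive parts. Maxima, minima and compositions of formulas are formulas. If $e$ and $\psi$ are formulas in $n$ variables and $L$ is an integer bound for $|\psi|$ on $[-1,1]^n$, put
\begin{equation}\label{eq:switch}
e*\psi=\max\big(-Le,\min(\psi,Le)\big).
\end{equation}
This formula equals $e\psi$ at every point of the cube where $e\in\{0,1\}$. It allows us to define formulas by cases. For a vector of formulas we apply it coordinatewise.

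\begin{definition}
A \emph{program} consists of disjoint finite sets $I,J,Q$, a function $b:\{0,1\}^Q\to\R$, and formulas $\rho_i$ $(i\in I\cup J)$, $\chi_q$ $(q\in Q)$ and $\varphi$ in the variables
$$
m=\big((p_a)_{a\in\Z_7},\,(m_i)_{i\in I\cup J}\big)\in[-1,1]^{7+|I|+|J|}.
$$
We call $\rho_i$ the \emph{request} of $i$.
\end{definition}

We associate a $G$-game with a program. List all occurrences of a positive part in its formulas as $\psi_n^+$, $n\in N$. Choose a positive integer $B$ strictly larger than every $|\psi_n|$ on the cube, and put $\rho_n=\psi_n/B$ for $n\in N$.

The members of $C_1$ are
\begin{itemize}
\item a \emph{hider}, with position $k$ on the cycle $\Z_7$;
\item a \emph{cell} for each $i\in I$, with position $s_i$ on the path with consecutive nodes $-1,0,1$;
\item a \emph{gate} for each $i\in J\cup N$, with position $s_i$ on the edge $\{0,1\}$.
\end{itemize}
The graph $G_1$ is the strong product of these graphs, and its diameter is $3$. The members of $C_2$ are a \emph{seeker} with position $k'\in\Z_7$, a \emph{supervisor} with position $y_i\in\{0,1\}$ for each $i\in I\cup J\cup N$, and an \emph{announcer} with position $y_q\in\{0,1\}$ for each $q\in Q$. The graph $G_2$ is complete.

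For a formula or subformula $\psi$, define $\hat\psi$ as follows. Replace each outermost positive part $\psi_n^+$ by $Bs_n$, and then replace the remaining variables $p_a$ by $\ind{k=a}$ and $m_i$ by $s_i$. Thus $\hat\psi$ is an affine function of the indicators $\ind{k=a}$ and of the positions of the cells and gates. Let
$$
u(0,0)=u(0,1)=0,\quad u(1,1)=1,\quad u(-1,0)=\kappa,\quad u(1,0)=u(-1,1)=-3.
$$
The payoffs are
\begin{align}
\Pi_1&=\big(\tfrac17-\ind{k=k'}\big)+\sum_{i\in I}u(s_i,y_i)+\sum_{i\in J\cup N}s_i(2y_i-1)+b\big((y_q)_{q\in Q}\big),\label{eq:pi1}\\
\Pi_2&=\big(\ind{k=k'}-\tfrac17\big)+\sum_{i\in I\cup J\cup N}y_i(\hat\rho_i-s_i)+\sum_{q\in Q}y_q\big(\hat\chi_q-\tfrac12\big)+\hat\varphi.\label{eq:pi2}
\end{align}

Fix the plan of one coalition. The other coalition cannot influence the last summand of its own payoff. The rest is a sum of one \emph{term} for each of its members, which depends on the path of that member only, and these paths can be changed separately. Hence, in an equilibrium, \emph{almost every path of each member maximizes the weighted sum of that member's expected terms}. The gates and the members of $C_2$ move freely, so they play best replies at each stage $1\le t<T$. In a mixed $\calC$-equilibrium every member plays a best reply.

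The next three lemmas concern an arbitrary equilibrium, from an arbitrary initial profile, at a stage $1\le t<T$. They also cover an arbitrary mixed $\calC$-equilibrium, which we call the \emph{one-shot case}. We let $p(t)$ be the law of the hider and $m_i(t)=\E s_i(t)$. Formulas are evaluated at the resulting vector $m(t)$, and we omit $t$ when no confusion can arise. A member \emph{earns} the expectation of its term.

\begin{lemma}\label{lem:gate}
For every formula or subformula $\psi$ of the program, $\E\hat\psi=\psi(m)$. A gate $i$ with $\rho_i<1$, and in particular each $i\in N$, has $m_i=\rho_i^+$, and both the gate and its supervisor earn $0$. The supervisor of a cell $i$ earns $(\rho_i-m_i)^+$, and announcer $q$ earns $(\chi_q-\frac12)^+$.
\end{lemma}

\begin{proof}
Put $\ell_i=\E\hat\rho_i$. The coalitions are independent, so supervisor $i$ plays $1$ if $m_i<\ell_i$, plays $0$ if $m_i>\ell_i$, and earns $(\ell_i-m_i)^+$. If $i$ is a gate, its best reply gives $m_i=1$ in the first case and $m_i=0$ in the second. Hence $\ell_i<1$ implies $m_i=\ell_i^+<1$. In that case the supervisor earns $0$. So does the gate, because it plays $0$ with positive probability.

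Now argue by induction on the nesting of positive parts. If $\E\hat\psi_n=\psi_n(m)$, then $\ell_n=\psi_n(m)/B<1$, and so $Bm_n=\psi_n(m)^+$. By linearity, $\E\hat\psi=\psi(m)$ whenever this holds for the outermost positive parts of $\psi$. This proves the first claim, and hence $\ell_i=\rho_i$. The announcers are treated like the supervisors.
\end{proof}

The hider distinguishes the first two stages from the later ones, whatever the initial profile.

\begin{lemma}\label{lem:hider}
The value of $\max_ap_a$ is $1/3$ at $t=1$ and $1/5$ at $t=2$. At $t\ge3$ and in the one-shot case it is $1/7$, and the hider and the seeker earn $0$.
\end{lemma}

\begin{proof}
Let $n_t=\min(2t+1,7)$. The hider can reach only $n_t$ nodes at time $t$, and the seeker plays a best reply. Hence
\begin{equation}\label{eq:hide}
\Prob(k(t)=k'(t))=\max_ap_a(t)\ge1/n_t,\qquad1\le t<T.
\end{equation}
Let $U$ be uniform on $[0,1)$. The sequence $k(0)+\lfloor n_tU\rfloor-(n_t-1)/2$ starts at $k(0)$, has increments in $\{-1,0,1\}$, and is uniform on $n_t$ nodes at time $t$. By following it, the hider is found with probability at most $1/n_t$ at each stage. This deviation is not profitable, so all the inequalities \eqref{eq:hide} are equalities. In the one-shot case, use the uniform distribution as the deviation.
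\end{proof}

We turn to the cells. The \emph{range} of cell $i$ at stage $t$ is
$$
\calR_i(t)=\big[-1+m_i(t-1)^+,\ 1-m_i(t-1)^-\big].
$$
The cell is \emph{obedient} at $t$ if $m_i(t)$ is the point of $\calR_i(t)$ nearest to $\rho_i(t)$. An obedient cell is a memory: if its mean is $-z\le0$ at one stage and its next request is $1$, then its next mean is $1-z$.

\begin{lemma}\label{lem:cell}
Every cell $i$ has the following properties.
\begin{itemize}
\item[a.] $\Prob(s_i=1)=m_i^+$ and $\Prob(s_i=-1)=m_i^-$.
\item[b.] $m_i(t)$ lies between $0$ and $\rho_i(t)$, endpoints included.
\item[c.] If the cell is not obedient at $t$, then
$$
t+1<T<\infty,\qquad0\le m_i(t)<\rho_i(t),\qquad m_i(t+1)<0.
$$
\item[d.] In the one-shot case, $m_i$ is the point of $[-1,1]$ nearest to $\rho_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\Prob(y_i=1)$. The expected terms of the positions $1$ and $-1$ are $4\theta-3$ and $\kappa-(\kappa+3)\theta$. The first is negative for $\theta<3/4$, and the second is negative for $\theta>2/5$. A position with a negative expected term has probability zero, because it can be replaced by $0$, which is adjacent to every position. This proves a., which also holds trivially at $t=0$. Since $1$ and $-1$ are not adjacent, a.\ gives $m_i(t)\in\calR_i(t)$. If $m_i(t)=\rho_i(t)$, then b.\ holds and the cell is obedient.

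Suppose $m_i(t)>\rho_i(t)$. Then $\theta=0$, so position $1$ is not used at $t$. Take a path $x$ of the cell with $x(t-1)\ne1$ and $x(t)=0$. Replace $x(t)$ by $-1$ and, if $x(t+1)=1$, replace $x(t+1)$ by $0$. The result is a path, and the gain is at least $\kappa w_t-w_{t+1}$, which is positive by \eqref{eq:kappa}. Hence, almost surely, $s_i(t)=-1$ exactly when $s_i(t-1)\ne1$. So $m_i(t)$ is the left endpoint of $\calR_i(t)$. It is nonpositive, and the cell is obedient.

Suppose $m_i(t)<\rho_i(t)$. Then $\theta=1$, position $-1$ is not used at $t$, and $m_i(t)\ge0$. This completes the proof of b. Take a path with $x(t-1)\ne-1$ and $x(t)=0$. Replace $x(t)$ by $1$ and, if $x(t+1)=-1$, replace $x(t+1)$ by $0$. The gain is $w_t$ if $x(t+1)\ne-1$, and it is at least $w_t-\kappa w_{t+1}$ otherwise. The latter number is positive under $(W_\delta)$, and also when $t+1=T$. If $t+1<T$ and $m_i(t+1)\ge0$, the case $x(t+1)=-1$ has probability zero by a. In each of these situations $m_i(t)$ is therefore the right endpoint of $\calR_i(t)$, and the cell is obedient. This proves c.

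In the one-shot case, $m_i>\rho_i$ gives $\theta=0$ and $m_i=-1$, while $m_i<\rho_i$ gives $\theta=1$ and $m_i=1$. This proves d.
\end{proof}

\subsection{Exact equilibria and Turing machines}

Let $\TM$ be a deterministic Turing machine with finite set of states $Q$. Its tape is two-way infinite, has alphabet $\{0,1\}$, and initially contains only zeros. We regard a halting state as a state that is never left, so that the state $q(t)$ after $t$ steps is always defined. The next lemma is the standard encoding of \cite{KCG,SS}. We include its proof for completeness.

\begin{lemma}\label{lem:TM}
From $\TM$ one can compute an integer $d$, a vector of formulas $F:\R^d\to\R^d$, affine functions $\sigma_q$ $(q\in Q)$ and a point $z(0)$, all with rational coefficients, such that the orbit $z(t+1)=F(z(t))$ stays in $(0,1)^d$ and $\sigma_q(z(t))=\ind{q(t)=q}$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be the symbols from the head rightwards, and let $\zeta_1,\zeta_2,\dots$ be those to the left of the head, read leftwards. Encode the configuration by $\alpha=\sum_n2\xi_n3^{-n}$, $\beta=\sum_n2\zeta_n3^{-n}$ and the indicators of the states. Then $\xi_1=\min((3\alpha-1)^+,1)$. Deleting the first symbol maps $\alpha$ to $3\alpha-2\xi_1$, and prefixing a symbol $\xi$ maps $\alpha$ to $(\alpha+2\xi)/3$. The same holds for $\beta$.

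For each value of the triple (state, $\xi_1$, $\zeta_1$), one step of $\TM$ is thus an affine map. The indicator of that value is a minimum of three formulas. By \eqref{eq:switch}, the step is given by a vector of formulas. Finally, apply the change of variable $x\mapsto(1+x)/3$ to every coordinate.
\end{proof}

Fix $v\in\R^2$ and $g:Q\to\R^2$. We now write the program. Its cells form three groups, indexed by $j\in\Z_3$. Group $j$ consists of a \emph{clock cell}, with mean $c_j$ and request $\rho_j$, and a \emph{register} of $d$ cells, with vector of means $\mu_j$. The set $J$ consists of three gates, with means $f_j$. We write $\one=(1,\dots,1)\in\R^d$.

The requests of the cells are defined by three cases. They are formulas by \eqref{eq:switch}, since the indicator of each case is obtained by piecewise linear interpolation in $\max_ap_a$.
\begin{itemize}
\item[$(i)$] If $\max_ap_a=1/3$, every cell has request $0$.
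\item[$(ii)$] If $\max_ap_a=1/5$, clock cell $0$ has request $-3/4$, register $0$ has request $-z(3)$, and the other cells have request $0$.
\item[$(iii)$] If $\max_ap_a=1/7$, clock cell $j$ has request
\begin{equation}\label{eq:clock}
\rho_j=\big(\tfrac12-3f_{j-1}-3f_{j-2}\big)^+-3f_{j-1},
\end{equation}
and register $j$ has request
\begin{equation}\label{eq:register}
4f_j\one-(4f_{j-1})*F(\one-\mu_{j-1}).
\end{equation}
\end{itemize}
In all cases the gate with mean $f_j$ has request $\rho_j-c_j$. It measures how far clock cell $j$ falls short of its request. A shortfall sends the next clock cell so far to the left that it will fall short in its turn. We complete the program with
\begin{align*}
\chi_q&=\sum_{j\in\Z_3}(4f_j)*\sigma_q(\one-\mu_j),\\
\varphi&=v_2+\sum_{q\in Q}\big(g_2(q)-v_2-\tfrac12\big)\chi_q-\sum_{i\in I}(\rho_i-m_i)^+,\\
b&=v_1+\sum_{q\in Q}\big(g_1(q)-v_1-d-1\big)y_q .
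\end{align*}

\begin{lemma}\label{lem:run}
In every equilibrium of this game, from every initial profile, at every stage $3\le t<T$ and with $j\equiv t\pmod 3$,
\begin{gather}
(c_j,c_{j+1},c_{j+2})=\big(\tfrac14,-\tfrac34,0\big),\qquad(f_j,f_{j+1},f_{j+2})=\big(\tfrac14,0,0\big),\label{eq:run1}\\
(\mu_j,\mu_{j+1},\mu_{j+2})=\big(\one-z(t),\,-z(t+1),\,0\big).\label{eq:run2}
\end{gather}
In particular, $\chi_q=\ind{q(t)=q}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hider}, case $(i)$ applies at $t=1$, case $(ii)$ at $t=2$, and case $(iii)$ afterwards. In each case $\rho_j\le1/2$, so Lemma~\ref{lem:cell}~b.\ gives $\rho_j-c_j\le1/2$. By Lemma~\ref{lem:gate},
\begin{equation}\label{eq:short}
f_j(t)=(\rho_j(t)-c_j(t))^+,\qquad j\in\Z_3,\quad1\le t<T.
\end{equation}

We first show that the clock cells are always obedient. Otherwise $T<\infty$ by Lemma~\ref{lem:cell}~c., and there is a last stage $t$ at which some clock cell $j$ is not obedient. Then $\rho_j(t)>0$, so $t\ge3$. Moreover $t+1<T$ and $c_j(t+1)<0$. Hence $\rho_j(t+1)<0$, and \eqref{eq:clock} gives $f_{j-1}(t+1)>0$. Clock cell $j-1$ is obedient at $t+1$, so \eqref{eq:short} yields
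$$
1-c_{j-1}(t)^-=c_{j-1}(t+1)<\rho_{j-1}(t+1)\le\tfrac12.
$$
Thus $\rho_{j-1}(t)\le c_{j-1}(t)<-1/2$, and \eqref{eq:clock} gives $3f_{j-2}(t)>1/2$. But then \eqref{eq:clock} gives $\rho_j(t)\le0$, a contradiction.

By Lemma~\ref{lem:cell}, a cell with request $0$ has mean $0$, and a cell with a nonpositive request is obedient. So all cells have mean $0$ at $t=1$. At $t=2$ we have $c_0=-3/4$ and $\mu_0=-z(3)$, and the other cells have mean $0$.

We prove \eqref{eq:run1} by induction. Let $t\ge3$ and $j\equiv t$. At stage $t-1$ we have $c_j=-3/4$, $c_{j+1}=0$ and $c_{j+2}\ge0$. At stage $t$ the ranges of clock cells $j+1$ and $j+2$ therefore have right endpoint $1$, so obedience and \eqref{eq:short} give $f_{j+1}=f_{j+2}=0$. Hence $\rho_j=1/2$. The range of clock cell $j$ is $[-1,1/4]$, so $c_j=f_j=1/4$. Now \eqref{eq:clock} gives $\rho_{j+1}=-3/4$ and $\rho_{j+2}=0$. Both requests lie in the corresponding ranges, and \eqref{eq:run1} follows.

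By \eqref{eq:run1} and \eqref{eq:register}, at every stage $3\le t<T$ the registers $j,j+1,j+2$ have requests $\one$, $-F(\one-\mu_j)$ and $0$. Thus $\mu_{j+2}(t)=0$. Applied at $t+1$, this shows that $\mu_j(t+1)=0$ whenever $t+1<T$. By Lemma~\ref{lem:cell}~c., the cells of register $j$ are obedient at $t$. Assume inductively that $\mu_j(t-1)=-z(t)$ and $\mu_{j+1}(t-1)=0$, as is true for $t=3$. Then $\mu_j(t)=\one-z(t)$. The request of register $j+1$ is therefore $-z(t+1)$, whose coordinates are negative and lie in the ranges $[-1,1]$. This gives \eqref{eq:run2}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix one of the criteria $(W_\delta)$ and $(W_T)$, a Turing machine $\TM$, a function $g:Q\to\R^2$ and a vector $v\in\R^2$. There are a constant $K>0$ and a $G$-game with two coalitions, with $G_1$ of diameter $3$ and $G_2$ complete, such that:
\begin{itemize}
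\item[a.] every mixed $\calC$-equilibrium has payoff $v$;
\item[b.] for every evaluation $w$ of the chosen criterion and every assigned initial profile, every equilibrium $X$ under minimal information satisfies
$$
\Big|\gamma_h(X)-\sum_{t\ge0}w_t\,g_h(q(t))\Big|\le Kw_0,\qquad h=1,2.
$$
\end{itemize}
If $g$ and $v$ are rational, then so are the payoffs, and the game and $K$ can be computed from $(\TM,g,v)$.
\end{theorem}

\begin{proof}
Take the game constructed above. In the one-shot case $(iii)$ applies, and Lemma~\ref{lem:cell}~d.\ gives $c_j\ge\rho_j$ because $\rho_j\le1/2$. Hence $f_j=0$ for all $j$. It follows that $c_j=1/2$, $\mu_j=0$ and $\chi_q=0$.

Consider either the one-shot case or a stage $3\le t<T$ of an equilibrium. In both, all gates have requests smaller than $1$, and $\chi_q\in\{0,1\}$. So $y_q=\chi_q$ almost surely, and announcer $q$ earns $\chi_q/2$. By Lemmas~\ref{lem:gate} and~\ref{lem:hider}, the hider, the seeker, the gates and the supervisors of the gates earn $0$. The last sum in $\varphi$ cancels what the supervisors of the cells earn. Therefore \eqref{eq:pi1} and \eqref{eq:pi2} give
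\begin{align}
\E\Pi_1&=v_1+\sum_q\big(g_1(q)-v_1-d-1\big)\chi_q+\sum_{i\in I}\E\,u(s_i,y_i),\label{eq:pay1}\\
\E\Pi_2&=v_2+\sum_q\big(g_2(q)-v_2\big)\chi_q.\label{eq:pay2}
\end{align}

In the one-shot case each cell plays $0$ with positive probability, by Lemma~\ref{lem:cell}~a., and so it earns $0$. This proves a.

In the repeated game, Lemma~\ref{lem:run} and \eqref{eq:pay2} give $\E\Pi_2=g_2(q(t))$ for $3\le t<T$. The first three stages have weight at most $3w_0$, so b.\ holds for $h=2$.

For $h=1$ it remains to compute what the cells earn. Take a cell $i$ of group $j$ and a stage $t\equiv j$ with $t\ge3$ and $t+1<T$. By Lemma~\ref{lem:run} and its proof,
$$
m_i(t-2)=m_i(t+1)=0,\qquad m_i(t-1)<0<m_i(t)<\rho_i(t).
$$
The cell is almost surely at $0$ at stages $t-2$ and $t+1$. Its pair of positions on the block $\{t-1,t\}$ can thus be replaced by any adjacent pair, so all pairs of positive probability yield the same weighted payoff. The pair $(0,1)$ has positive probability: indeed $s_i(t)=1$ has positive probability, it excludes $s_i(t-1)=-1$, and $s_i(t-1)=1$ has probability zero. The supervisor plays $1$ at $t$, so this pair yields $w_t$. Hence the cell's weighted earnings on the block are exactly $w_t$.

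Outside these blocks the cell is almost surely at $0$, except possibly at stage $0$ and, when $T<\infty$, at the last two stages. Each group has $d+1$ cells, so the weighted earnings of all cells add up to
$$
(d+1)\sum_{t\ge3}w_t+O(w_0).
$$
The other summands of \eqref{eq:pay1} add up to $g_1(q(t))-d-1$ at each stage $3\le t<T$. This proves b.\ for $h=1$.

All the errors come from at most five stages, and they are bounded explicitly in terms of $d$, $g$ and the summands of \eqref{eq:pi1} and \eqref{eq:pi2}. The bounds $L$ and $B$ can be computed by the triangle inequality. So the construction is effective for rational data.
\end{proof}

In the next two statements, limits are uniform over initial profiles and equilibria.

\begin{corollary}\label{cor:examples}
For either criterion, each of the following occurs in some $G$-game with two coalitions and rational payoffs, all of whose mixed $\calC$-equilibria pay $(1,1)$.
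\begin{itemize}
\item[a.] All equilibrium payoffs tend to $(0,0)$ as $w_0\to0$.
\item[b.] All equilibrium payoffs tend to $(0,0)$ along one sequence of evaluations with $w_0\to0$, and to $(1,1)$ along another. In particular, no selection of equilibrium payoffs converges.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $v=(1,1)$. For a., take $g=0$ and any machine.

For b., take a machine that works in phases and stores the parity of the phase in its state. Let $g=(0,0)$ in even phases and $g=(1,1)$ in odd ones. Phase $n$ starts at time $t_n$ with a block of $l_n$ ones on the tape, where $l_1=1$. By repeated doubling, it replaces this block with a block of $l_{n+1}=2^{l_n}$ ones. The phase takes at least $l_{n+1}-l_n$ steps and at most polynomially many in $l_{n+1}$. Hence $t_{n+1}/t_n\to\infty$. The weight of $[t_n,t_{n+1})$ then tends to $1$ if we take $T=t_{n+1}$ or $1-\delta=(t_nt_{n+1})^{-1/2}$. Let $n$ run through the even numbers and through the odd numbers.
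\end{proof}

\begin{corollary}\label{cor:undec}
Fix either criterion, and consider $G$-games with two coalitions and rational payoffs.
\begin{itemize}
\item[a.] It is undecidable whether the Folk Theorem holds in the limit. This remains true under the promise that all mixed $\calC$-equilibria pay $(1,1)$ and that the equilibrium payoffs either all tend to $(1,1)$ or all tend to $(0,0)$.
\item[b.] No algorithm returns, for every such game, a rational $\eta>0$ with the following property: if all equilibrium payoffs tend to $(1,1)$, then $\gamma_1\ge1/2$ in every equilibrium with $w_0\le\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
Given $\TM$, take $v=(1,1)$, and let $g$ equal $(1,1)$ at the halting state and $(0,0)$ elsewhere. By Theorem~\ref{th:main}, all equilibrium payoffs tend to $(1,1)$ if $\TM$ halts, and to $(0,0)$ otherwise. Halting on the blank tape is undecidable, so a.\ follows.

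Suppose that an algorithm as in b.\ exists. Compute an integer $n\ge2$ with $1/n\le\min(\eta,1/(4K))$, and take the evaluation with $w_0=1/n$. If $\TM$ halts at time $\tau$, Theorem~\ref{th:main} gives $\sum_{t\ge\tau}w_t\ge1/4$, and hence $\tau\le2n$ under both criteria. Running $\TM$ for $2n$ steps would then decide whether it halts.
\end{proof}

\section{Conclusions}

Under minimal information and assigned initial strategies, the Folk Theorem of \cite{CD} extends to discounted and finitely repeated games with an incentive error of order $(D-1)w_0$, and in general this order cannot be reduced. If no error is allowed, the adjacency constraint can determine the play forever. This already happens with two coalitions, when one of them is unconstrained and the other can reach any strategy in three steps.

Theorem~\ref{th:main} has no zero-sum version, since by Theorem~\ref{th:approx}~a.\ the value of a zero-sum $G$-game with two coalitions converges to the one-shot value at rate $O(w_0)$.

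The games used for the two criteria differ in the coefficient $\kappa$, and their payoffs are chosen exactly. In particular, the discounted case uses the equality $u(1,1)=u(-1,0)$. We do not claim that Theorem~\ref{th:main} is stable under perturbations of the payoffs. We leave open whether generic $G$-games admit a convergent selection of equilibrium payoffs.

\end{document}
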